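# Hardness and Approximation of Chance-Constrained Network Design with Independent Edge Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the chance-constrained Steiner tree problem can be approximated when edges fail independently. If each edge can be bought only once, the problem is NP-hard to approximate within any constant. It also has no $2^{(\log n)^{1-\eta}}$-approximation on $n$ nodes, for any fixed $\eta>0$, unless NP has quasi-polynomial algorithms. This holds for two terminals, unit costs, any fixed common failure probability and any fixed risk tolerance, even if the algorithm may miss the reliability target almost completely. If parallel copies can be bought and the risk tolerance is at most $1/2$, we give a deterministic 10-approximation for arbitrary terminals, costs and failure probabilities. For fixed failure probability and risk tolerance, it uses $O(\log n)$ copies per edge. The algorithm also applies to two terminals in a directed graph. There we show that $(\log n)^{1/2-\eta}$ copies do not suffice for any polylogarithmic ratio, assuming that 3SAT with $m$ clauses needs randomized time $2^{m^{1-o(1)}}$.

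**Keywords:** Stochastic network design, Steiner tree, Chance constraint, Hardness of approximation, Valid inequalities

## 1 Introduction

Building a dependable network from undependable links is a classical problem that goes back to Moore and Shannon [19]. When dependability is measured by numbers of edge-disjoint paths, the cheapest design can be approximated within a factor of 2 (Jain [15]). A planner often cares more about the probability that the network keeps working. Song and Luedtke [22] impose this probability as a chance constraint, for one pair of nodes or for all nodes, and Song and Zhang [23] extend the model to an arbitrary terminal set.

Let $G=(V,E)$ be an undirected graph with $n$ nodes, costs $c_e\ge0$ and terminals $T\subseteq V$. Each edge $e$ fails independently with probability $p_e\in(0,1)$. For $Q\subseteq E$, let $\mathrm{Rel}(Q)$ be the probability that the surviving edges of $Q$ connect $T$. Given a risk tolerance $\epsilon$, the *chance-constrained Steiner tree problem* is

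$$\min_{Q\subseteq E}\Big\{\sum_{e\in Q}c_e \ \Big|\ \mathrm{Rel}(Q)\ge1-\epsilon\Big\}.\tag{1}$$

Song and Zhang [23] solve sampled versions of (1) by branch-and-cut. A root gap remains after all of their cuts are added, and they ask for inequalities that use the chance constraint and the Steiner structure together. They also find two terminals much easier than several, as in the deterministic problem. These observations raise a basic question. Can (1) be solved nearly optimally in polynomial time, at least for two terminals, or does the chance constraint change the nature of the problem?

Earlier results do not answer this question. Computing reliability exactly is #P-hard (Valiant [24]), but sampling estimates it to small additive error, and Feng et al. [11] obtain small relative error for two terminals. Barrera et al. [4] survey the heuristic and sampling methods for reliability optimization and give an exact method for series-parallel graphs. Ke et al. [17] rule out an approximation scheme for a related problem of adding edges to maximize reliability. The closest hardness result is that of Chakrabarty et al. [6], who show that capacitated design for one pair in an undirected graph is Label Cover hard. In general, minimum cuts determine the failure probability only when it is extremely small, so their theorem does not cover a fixed risk tolerance.

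In this paper, we show that (1) has no good approximation under standard complexity assumptions, already when its deterministic version is the unweighted shortest path problem. The hard instances separate reliability $1-\epsilon$ from reliability close to zero, so the difficulty does not come from evaluating the constraint. The main device is a sparse random bipartite graph that acts as a one-way OR gate in an undirected network. We then show that parallel copies remove the obstacle. The proof uses valid inequalities, of the kind requested in [23], that involve no scenarios. Finally, in directed graphs and under a stronger hypothesis, we show that the number of copies must grow as a power of $\log n$.

Several ingredients come from earlier work. Grouping Label Cover variables along an expander is the fortification technique of Moshkovitz [20] and Bhangale et al. [5]. Amplifying a gap by substituting a network into its own edges is a standard device; see [6, 16]. Our inequalities are related to the edge-disjoint cut bounds described by Colbourn [7], and their proof follows the pattern of Finner's generalized Hölder inequality [12]. The last reduction uses assignments to random sets of variables, as in Aaronson et al. [1] and Dinur and Manurangsi [9].

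In Section 2, we introduce the formulations and an auxiliary covering problem. In Section 3, we prove the hardness of (1). In Section 4, we derive the valid inequalities and the approximation algorithm. In Section 5, we study directed designs with few parallel copies.

## 2 Problem formulations

### 2.1 Designs with and without parallel copies

A *design* is a vector $x\in\mathbb Z_+^E$. It installs $x_e$ copies of edge $e$, each of which costs $c_e$ and fails independently with probability $p_e$. The *parallel-copy formulation* is

$$\min\{c^\top x \mid \mathrm{Rel}(x)\ge1-\epsilon,\ x\in\mathbb Z_+^E\}.\tag{2}$$

Problem (1) is its restriction to $x\in\{0,1\}^E$, and we call it the *binary formulation*. In the *directed two-terminal* versions, $\mathrm{Rel}(x)$ is the probability that a directed $s$-$t$ path survives. All data are rational, and $G$ itself connects the terminals.

Let $\mathcal C$ be the family of Steiner cuts, that is, the edge sets between the two sides of a node partition that separates terminals. In the directed case, let $\mathcal C$ be the family of directed $s$-$t$ cuts. For any weights $b\ge0$, one can find in deterministic polynomial time a Steiner tree $F$ such that

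$$\sum_{e\in F}b_e\le2\min\Big\{b^\top z\ \Big|\ z\ge0,\ \sum_{e\in C}z_e\ge1\ \ \forall C\in\mathcal C\Big\}\tag{3}$$

(Agrawal et al. [2], Goemans and Williamson [13]). In the directed two-terminal case, a shortest path satisfies (3).

### 2.2 Lane systems

A *lane system* consists of disjoint sets $X$ and $Y$ of left and right *labels*, and $J$ *lanes*. Lane $j$ is given by sets $X_j\subseteq X$ and $Y_j\subseteq Y$. A set $S\subseteq X\cup Y$ *activates* lane $j$ if it meets both $X_j$ and $Y_j$. We write $\mathrm{act}(S)$ for the number of activated lanes, and $N=|X|+|Y|$.

In both reductions, labels become expensive connections to the terminals and lanes become routes between them.

## 3 Hardness of the binary formulation

### 3.1 A gap for lane systems

We use two standard results.

*Label Cover* [3, 10, 21]. For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $U,U'$ and a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. An assignment $f$ satisfies edge $uv$ if $\pi_{uv}(f(u))=f(v)$. One must distinguish instances in which some assignment satisfies every edge from those in which each assignment satisfies at most a $\delta$ fraction.

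*Expanders* [8, 14]. For every $\lambda>0$ there is an integer $D$ such that one can construct in polynomial time a $D$-regular multigraph on any given node set whose nontrivial normalized eigenvalues have absolute value at most $\lambda$.

**Lemma 1.** *For every fixed $\beta\in(0,1)$, given a lane system and positive integers $W,k$, it is NP-hard to distinguish the following cases.*

1. *Some set of $2W$ labels activates at least $k$ lanes.*
2. *Every set $S$ satisfies $\mathrm{act}(S)\le\beta k(\sigma+\sigma^2)$, where $\sigma=|S|/W$.*

*Proof.* Set $\theta=4/\beta^2$, $\lambda=\beta/4$ and $\delta=\beta^2/(4\theta^3)$. Take a Label Cover instance and an expander on $U$ with these parameters. Let $W=|U|$, and let $\nu(i,h)$ be the $h$-th expander neighbor of $i$.

Let $X$ and $Y$ be disjoint copies of $U\times\Sigma^D$. The label $(i,a)$ proposes the value $a_h$ for $\nu(i,h)$. A *test* is a tuple $(i,h,v,h',i')$ such that $u=\nu(i,h)$ and $u'=\nu(i',h')$ are both adjacent to $v\in U'$. Let $k$ be the number of tests. For each test and each $b\in\Sigma'$, create a lane $j$ with

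$$X_j=\{(i,a)\mid\pi_{uv}(a_h)=b\},\qquad Y_j=\{(i',a')\mid\pi_{u'v}(a'_{h'})=b\}.$$

A satisfying assignment gives one label for each $i$ on each side. These $2W$ labels activate one lane per test, which is case 1.

Now suppose that each assignment satisfies at most a $\delta$ fraction, and fix $S$. Let $n_i$ and $n'_i$ count its left and right labels with first coordinate $i$. Both have average at most $\sigma$. The lanes of one test have disjoint sets $X_j$ and disjoint sets $Y_j$, so at most $\min(n_i,n'_{i'})\le\sqrt{n_in'_{i'}}$ of them are activated.

In a uniformly random test, $i$ is uniform. The index $i'$ is obtained from it by an expander step, a doubly stochastic step from $u$ to $u'$, and another expander step. Hence, for real functions $F,F'$ on $U$,

$$\mathbb E[F(i)F'(i')]\le\mathbb E F\cdot\mathbb E F'+\lambda\sqrt{\mathbb E F^2\cdot\mathbb E F'^2}.\tag{4}$$

Since $\sqrt{n_i}\le n_i$ for integers, (4) gives $\mathrm{act}(S)/k\le\sigma^2+\lambda\sigma$. This proves the claim when $\sigma\le\beta/2$.

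Suppose that $\sigma>\beta/2$. Apply (4) to $F(i)=\sqrt{n_i}\,\mathbf 1[n_i>\theta]\le n_i/\sqrt\theta$ and $F'(i')=\sqrt{n'_{i'}}$. The tests with $n_i>\theta$ contribute at most $\sigma^2/\sqrt\theta+\lambda\sigma$ to $\mathrm{act}(S)/k$. The same bound holds for the tests with $n'_{i'}>\theta$.

Let $\alpha$ be the fraction of tests that have $n_i,n'_{i'}\le\theta$ and contain an activated lane. For each $u$, choose uniformly one of the $D$ pairs $(i,h)$ with $\nu(i,h)=u$. Then choose uniformly a left label $(i,a)\in S$, and set $f(u)=a_h$. If there is no such label, use any value. Define $f'$ independently from the right labels.

For a random $v$ and independent random neighbors $u,u'$, the equality $\pi_{uv}(f(u))=\pi_{u'v}(f'(u'))$ holds with probability at least $\alpha/\theta^2$. This probability is at most $\delta$, because the right side, with $u'$ random, assigns a value to $v$. Thus these tests contribute at most $\theta\alpha\le\theta^3\delta$. In total,

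$$\frac{\mathrm{act}(S)}k\le\frac{2\sigma^2}{\sqrt\theta}+2\lambda\sigma+\theta^3\delta=\beta\sigma^2+\frac{\beta\sigma}2+\frac{\beta^2}4\le\beta(\sigma+\sigma^2).\qquad\square$$

### 3.2 Reduction to two terminals

**Theorem 1.** *Fix rational $p,\epsilon\in(0,1)$. Given a 3SAT formula with $m$ clauses and an integer $r\ge1$, one can construct in time $m^{O(r)}$ an integer $B$ and a feasible instance of (1) on a simple undirected graph, with two terminals, unit costs and $p_e=p$ for all $e$, such that:*

1. *If the formula is satisfiable, some $Q$ with $|Q|\le B$ has $\mathrm{Rel}(Q)\ge1-\epsilon$.*
2. *Otherwise, every $Q$ satisfies $\mathrm{Rel}(Q)\le6\cdot2^{-r}|Q|/B$.*

*Proof.* Define the constants

$$q=1-p,\qquad\epsilon'=\min(\epsilon,p),\qquad A=\lceil16q^{-5}\ln(2/\epsilon')\rceil,\qquad\beta=\frac1{192A}.$$

Apply Lemma 1. By repeating every lane $A$ times and multiplying $k$ by $A$, we may assume that $k\ge A$. Let

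$$M=\max\{8NWJ^3,\ \lceil16W/(q\epsilon')\rceil\}.$$

For $0<a\le1$, a *link of strength $a$* is a path with new internal nodes, whose length is the least $h\ge1$ such that $q^h\le a$. It survives with probability between $qa$ and $a$.

**The gadget.** The gadget has terminals $s,t$ and the following parts.

- Each label has $M$ nodes, called its *clones*. A *connector* joins each left clone to $s$ and each right clone to $t$.
- Each lane $j$ has two nodes $j^-$ and $j^+$, joined by a link of strength $A/k$.
- Every clone of a label in $X_j$ is joined to $j^-$ by a link of strength $1/M$. Every clone of a label in $Y_j$ is joined to $j^+$ in the same way.

A connector is a two-terminal network that meets the rest of the graph only at its terminals. It *works* if its selected surviving edges connect these terminals. We prove two properties of the gadget, with all links selected.

**(a)** *In case 1 of Lemma 1, suppose that the $2MW$ connectors of the chosen labels work independently, each with probability at least $q$. Then $s$ and $t$ are connected with probability at least $1-\epsilon'$.*

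By Chebyshev's inequality, all chosen labels have at least $qM/2$ working connectors, except with probability $2W\cdot4/(qM)\le\epsilon'/2$. Fix such an outcome. In an activated lane, $j^-$ has a surviving link to a clone with a working connector with probability at least $1-e^{-q^2/2}\ge q^2/4$. The same holds for $j^+$. The lane therefore completes an $s$-$t$ path with probability at least $q^5A/(16k)$. Different lanes use different links, so all $k$ lanes fail with probability at most $e^{-q^5A/16}\le\epsilon'/2$. This proves (a).

**(b)** *In case 2 of Lemma 1, fix any set of $\sigma MW$ working connectors. Then $s$ and $t$ are connected with probability at most $\sigma/4$.*

We may assume that $\sigma\le4$. Call a simple $s$-$t$ path *direct* if it runs from $s$ through a clone, $j^-$, $j^+$ and a clone to $t$.

Let $\xi_x$ be the fraction of the connectors of label $x$ that work, and let $\xi(X_j)=\sum_{x\in X_j}\xi_x$. A direct path survives with probability at most

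$$\frac Ak\sum_j\min\{1,\xi(X_j)\}\min\{1,\xi(Y_j)\}.\tag{5}$$

Form a random set $S$ by including each label $x$ independently with probability $\xi_x$. It meets $X_j$ with probability at least $1-e^{-\xi(X_j)}\ge\frac12\min\{1,\xi(X_j)\}$, and the corresponding event for $Y_j$ is independent. Also $\mathbb E[|S|/W]=\sigma$ and $\mathbb E[(|S|/W)^2]\le\sigma^2+\sigma$. Hence (5) is at most

$$\frac{4A}k\,\mathbb E[\mathrm{act}(S)]\le4A\beta(2\sigma+\sigma^2)\le24A\beta\sigma=\sigma/8.$$

Every simple $s$-$t$ path starts with a working connector followed by a link. If it is not direct, it later enters and leaves some other clone by links. These three links are distinct, and each has strength $1/M$. There are at most $\sigma MWJ$ choices for the first link and $NMJ^2$ choices for the other two. Such a path therefore survives with probability at most

$$\sigma MWJ\cdot NMJ^2\cdot M^{-3}=\sigma NWJ^3/M\le\sigma/8.$$

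This proves (b).

**The recursion.** For $i\ge1$, let $G_i$ be the gadget with a copy of $G_{i-1}$ as each connector. Let $Z=m^{O(1)}$ be at least the number of connectors plus the number of link edges in one gadget, and at least a sufficiently large constant. Put $L=Z^r$. Then $G_r$ has at most $L$ link edges in total, and at most $L$ copies of $G_0$.

Let $G_0$ be a chain of $L$ segments, each consisting of $w$ parallel paths of two edges. Here $w=O(\log L)$ is the least integer with $Lf^w\le p$, where $f=1-q^2$. Thus $G_0$ has $2wL$ edges and reliability at least $q$. We claim that every edge set $Q$ of $G_0$ satisfies

$$\mathrm{Rel}(Q)\le\frac{2|Q|}{wL}.\tag{6}$$

This is immediate unless $2L\le|Q|\le wL/2$. In that range, at least $L/2$ segments contain at most $w/2$ complete paths of $Q$. Each of these segments fails with probability at least $f^{w/2}\ge\sqrt{fp/L}$. Hence $\mathrm{Rel}(Q)\le e^{-\sqrt{fpL}/2}\le1/w$, which gives (6).

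Set $B=3wL(2MW)^r$. If the formula is satisfiable, select all link edges and, recursively, the connectors of the chosen labels. This uses at most $L+2wL(2MW)^r\le B$ edges. Since $1-\epsilon'\ge\max(q,1-\epsilon)$, induction with (a) proves statement 1.

If the formula is unsatisfiable, let $Q$ be an edge set of $G_i$, and let $Q_1,Q_2,\dots$ be its parts in the connectors. Taking expectations in (b) gives

$$\mathrm{Rel}(Q)\le\frac1{4MW}\sum_l\mathrm{Rel}(Q_l).$$

By induction from (6), every $Q$ in $G_r$ satisfies

$$\mathrm{Rel}(Q)\le\frac{2|Q|}{wL(4MW)^r}=6\cdot2^{-r}\,\frac{|Q|}B.$$

Finally, to ensure feasibility, add between $s$ and $t$ a chain of $2^rB$ segments that is wide enough to have reliability at least $1-\epsilon$. A set with fewer than $2^rB$ edges cannot traverse this chain, and statement 2 is trivial for all other sets. The graph is simple and has size $m^{O(r)}$. $\square$

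**Corollary 1.** *Consider the instances of Theorem 1. Suppose that a polynomial-time algorithm always returns a set of cost at most $\rho$ times the optimum of (1) that is feasible or has reliability greater than $1/\rho$. If $\rho$ is constant, then $\mathrm P=\mathrm{NP}$. If $\rho=2^{(\log n)^{1-\eta}}$ for a fixed $\eta\in(0,1)$, then NP has quasi-polynomial algorithms.*

*Proof.* By increasing $\rho$ if necessary, assume that $1/\rho<1-\epsilon$. When $2^r\ge6\rho^2$, the returned set has size at most $\rho B$ exactly when the formula is satisfiable. For constant $\rho$, take $r$ constant. Otherwise take $r=\lceil(\log m)^{1/\eta}\rceil$. Then $\log n=O((\log m)^{1+1/\eta})$ and $(\log n)^{1-\eta}=o(r)$. $\square$

The sampled problems of [23] inherit this gap under randomized reductions. Apply Theorem 1 with $\epsilon/2$. By Hoeffding's inequality and a union bound, $O(|E|)$ scenarios preserve the reliabilities of all $2^{|E|}$ designs within any fixed additive error, with high probability. Unless NP has randomized quasi-polynomial algorithms, no relaxation solvable in polynomial time can therefore bring their worst-case gap down to $2^{(\log n)^{1-\eta}}$.

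## 4 Valid inequalities and an approximation algorithm

### 4.1 Cut-packing inequalities

Let $a_e=\ln(1/p_e)$ and $R=-\ln(1-\epsilon)$. Define the convex decreasing function $g(w)=-\ln(1-e^{-w})$, with $g(0)=\infty$. Some copy of $e$ survives with probability $e^{-g(a_ex_e)}$. For a price $\ell>0$, define

$$\phi(\ell)=\min_{w>0}\{\ell w+g(w)\}=\ell\ln(1+1/\ell)+\ln(1+\ell),\tag{7}$$

and let $\phi(0)=0$. The function $\phi$ is increasing and concave. The minimum is attained at $w=\ln(1+1/\ell)$, so every $w>0$ is the minimizer for some price. Consequently $g(w)=\max_{\ell>0}\{\phi(\ell)-\ell w\}$.

**Lemma 2.** *The ratio $\phi(t\ell)/\phi(\ell)$ is nonincreasing in $\ell$ for $t\ge1$, and nondecreasing for $0<t\le1$.*

*Proof.* It suffices to show that $\ell\phi'(\ell)/\phi(\ell)$ is nonincreasing. This quantity equals $\psi/(1+\psi)$, where $\psi(\ell)=\ell\ln(1+1/\ell)/\ln(1+\ell)$. Using $\ln(1+s)\le s$, we have

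$$\frac{\ell\psi'}\psi=1-\frac1{(1+\ell)\ln(1+1/\ell)}-\frac\ell{(1+\ell)\ln(1+\ell)}\le1-\frac\ell{1+\ell}-\frac1{1+\ell}=0.\qquad\square$$

**Theorem 2.** *Let $x$ be feasible to (2), and let $\ell_e>0$ for all $e$. Suppose that $y\in\mathbb R_+^{\mathcal C}$ satisfies $\sum_{C\ni e}y_C\le\phi(\ell_e)$ whenever $x_e>0$. Then*

$$\sum_{e\in E}\ell_ea_ex_e\ \ge\ \sum_{C\in\mathcal C}y_C-R.\tag{8}$$

*In particular, if $y$ satisfies the condition on every edge, (8) is valid for both (1) and (2).*

*Proof.* Discard the edges with $x_e=0$ and the cuts with $y_C=0$. By feasibility, every remaining cut is nonempty. Number the edges in nondecreasing order of $\ell_e$, and write

$$w_e=a_ex_e,\qquad d_e=\phi(\ell_e),\qquad h_e(s)=-\ln\big(1-e^{-w_e}+e^{-w_e-s}\big).$$

The function $h_e$ is increasing and concave, and $h_e(0)=0$.

Give each cut an initial value $v_C=\infty$. Process the edges in order. At edge $e$, replace $v_C$ by $h_e(d_ev_C)/d_e$ for every $C\ni e$. We claim that at every stage

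$$\mathbb P\{\text{every cut has a surviving edge}\mid\text{states of the unprocessed edges}\}\le\exp\Big(-\sum_{C\in\mathcal D}y_Cv_C\Big),$$

where $\mathcal D$ is the set of cuts with no surviving unprocessed edge.

The claim is clear initially. When we average the right side over the state of $e$, the cuts containing $e$ contribute the factor $e^{-h_e(s)}$. Here $s$ is the sum of $y_Cv_C$ over the cuts $C\ni e$ with no later surviving edge. The weights $y_C/d_e$ of these cuts sum to at most 1, so concavity gives $h_e(s)\ge\sum_C(y_C/d_e)\,h_e(d_ev_C)$. This proves the claim. After the last edge, we obtain

$$R\ge-\ln\mathrm{Rel}(x)\ge\sum_Cy_Cv_C.\tag{9}$$

Next, we show that the final values satisfy

$$v_C+\sum_{e\in C}\frac{\ell_ew_e}{d_e}\ge1.\tag{10}$$

Fix $C$. Let $v$ be its current value, and let $\theta$ be the part of the sum in (10) over processed edges. At the current price $\ell$, we maintain

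$$v+t\theta\ge\phi(t\ell)/\phi(\ell)\qquad\text{for all }t\ge1.\tag{11}$$

This holds initially. By Lemma 2, it remains true when the price increases.

Consider processing an edge $e\in C$, with $\ell=\ell_e$. Write $d_ev=g(\omega)$ with $\omega\ge0$, and let $\Theta=d_e\theta/\ell$. Then (11) says that

$$g(\omega)+s\Theta\ge\phi(s)\qquad\text{for all }s\ge\ell.\tag{12}$$

Since $h_e(g(\omega))=g(\omega+w_e)$, processing $e$ adds $w_e$ to both $\omega$ and $\Theta$. Fix $s\ge\ell$.

- Suppose that $\omega\ge\ln(1+1/s)$. Then $g(w)+sw$ is nondecreasing for $w\ge\omega$, so the left side of (12) does not decrease.
- Suppose that $\omega<\ln(1+1/s)$. We claim that $\Theta\ge\omega$. This is clear if $\omega=0$. Otherwise $\omega$ is the minimizer in (7) for a price $s'>s$, and (12) gives $g(\omega)+s'\Theta\ge g(\omega)+s'\omega$. The new left side is therefore at least $g(\omega+w_e)+s(\omega+w_e)\ge\phi(s)$.

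Thus (11) is maintained, and $t=1$ gives (10). Multiply (10) by $y_C$ and sum over the cuts. The packing condition and (9) then give (8). $\square$

**Corollary 2.** *For every feasible $x$ and every $\ell\in\mathbb R_+^E$, there is a $z\in[0,1]^E$, zero outside the support of $x$, such that $\sum_{e\in C}z_e\ge1$ for all $C\in\mathcal C$ and*

$$\sum_e\phi(\ell_e)z_e\le\sum_e\ell_ea_ex_e+R.$$

*Proof.* For positive prices, apply linear programming duality to Theorem 2 and truncate $z$ at 1. Zero prices follow by continuity and compactness. $\square$

### 4.2 An algorithm for the parallel-copy formulation

**Theorem 3.** *For $0<\epsilon\le1/2$, a deterministic polynomial-time algorithm finds a feasible solution of (2) whose cost is at most 10 times the optimum. For $\epsilon\le0.1$, the ratio is at most 6. The solution is supported on a tree and has $O\big(1+\log(n/\epsilon)/\log(1/p_e)\big)$ copies of edge $e$. The same holds for the directed two-terminal problem, with a path in place of the tree.*

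*Proof.* Let OPT be the optimum of (2), and let $\delta>0$ be a sufficiently small absolute constant. For a trial budget $K>0$, perform the following steps.

1. For each $e$, let $\hat x_e$ be the least positive integer such that
$$g(a_e\hat x_e)\le(1-\delta)R\,\frac{c_e\hat x_e}K+\frac{\delta R}n.\tag{13}$$
2. Find a tree $F$ that satisfies (3) for the weights $b_e=\min\{c_e\hat x_e,K\}$.
3. If $\sum_{e\in F}b_e<K$, accept and buy $\hat x_e$ copies of each $e\in F$.

An accepted tree has no edge with $b_e=K$, so the design costs less than $K$. Summing (13) over $F$ shows that its reliability is at least $e^{-R}=1-\epsilon$. Since $g(w)\le1/(e^w-1)$, the last term of (13) gives the stated bound on the number of copies.

It remains to show that a small budget is accepted. Define

$$\Gamma(\ell)=\frac{g(\phi(\ell)/\ell)}{\phi(\ell)}=\max_{t>0}\Big\{\frac{\phi(t\ell)}{\phi(\ell)}-t\Big\}.$$

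The terms with $t\ge1$ are nonpositive by concavity, whereas $\Gamma>0$. Hence $\Gamma$ is nondecreasing by Lemma 2. The ratio $\phi(\ell)/\ell$ decreases from $\infty$ to 0, so there is an $\ell^*$ with $\phi(\ell^*)/\ell^*=\ln(1/\epsilon)$. Set

$$\gamma=\Gamma(\ell^*)=\frac R{\phi(\ell^*)},\qquad K'=\frac K{1-\delta},\qquad\lambda=\frac{K'}{\phi(\ell^*)},\qquad\ell_e=\frac{c_e}{\lambda a_e}.$$

We claim that $b_e\le c_e+\lambda\phi(\ell_e)$. This is clear if $c_e=0$, or if $\ell_e\ge\ell^*$, since then $\lambda\phi(\ell_e)\ge K$. Otherwise let $w=\phi(\ell_e)/\ell_e$ and $j=\lceil w/a_e\rceil$. Then

$$g(a_ej)\le g(w)\le\gamma\ell_ew\le\gamma c_ej/\lambda=Rc_ej/K'.$$

Thus $\hat x_e\le j$. Since $c_ej\le c_e+\lambda\phi(\ell_e)$, the claim follows.

Apply Corollary 2 to an optimal design. The vector $z$ is at most 1 and vanishes outside the support of that design, so $c^\top z\le\mathrm{OPT}$. Therefore

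$$b^\top z\le2\,\mathrm{OPT}+\lambda R=2\,\mathrm{OPT}+\gamma K'.$$

By (3), the algorithm accepts whenever $K\big(1-2\gamma/(1-\delta)\big)>4\,\mathrm{OPT}$.

The number $\gamma$ is nondecreasing in $\epsilon$. From $\phi(3.4)/3.4>\ln2$, we obtain $\gamma<0.295$ at $\epsilon=1/2$. From $\phi(0.31)/0.31>\ln10$, we obtain $\gamma<0.148$ at $\epsilon=0.1$. The corresponding values of $4/(1-2\gamma)$ are below 9.8 and 5.7.

Start with $K$ equal to the least positive edge cost, or 1 if there is none. If this budget is accepted, the design has cost zero. Otherwise multiply $K$ by $1+\delta$ until it is accepted. The number of trials is polynomial in the input length.

Each $\hat x_e$ is found by bisection. It suffices to evaluate (13) with relative error $\delta$ and accept an integer only when the inequality is certified. This preserves feasibility and changes the ratio by a factor $1+O(\delta)$. For small $\delta$, the ratios are at most 10 and 6. $\square$

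The optimum of (2) is at most that of (1). Theorem 3 therefore also compares its design with the best binary design, which is hard to approximate by Corollary 1.

## 5 Hardness with few parallel copies

In this section, we show that the $O(\log n)$ copies in Theorem 3 cannot be reduced to $(\log n)^{1/2-\eta}$ in directed graphs. We assume the randomized form of the Almost-Exponential Time Hypothesis of Manurangsi [18].

**Hypothesis 1.** *For every $\gamma>0$, no bounded-error randomized algorithm decides 3SAT with $m$ clauses in time $O(2^{m^{1-\gamma}})$.*

We use Dinur's PCP theorem [8] in the form stated in [18, Theorem 6]. There are constants $\epsilon_0>0$ and $\Delta$, and a polynomial-time reduction from 3SAT to 3SAT, with the following properties. It increases the number of clauses by a polylogarithmic factor and preserves satisfiability. Each variable of its output occurs in at most $\Delta$ clauses. If the input is unsatisfiable, every assignment violates at least an $\epsilon_0$ fraction of the output clauses.

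Let the output formula have $m$ clauses. Fix $\kappa\in(0,1/8)$, and set

$$W=\lceil m^{1/(2+\kappa)}\rceil,\qquad\alpha=W^{-\kappa},\qquad d=\lceil W^{5\kappa}\rceil.$$

**Lemma 3.** *A randomized algorithm constructs in time $2^{O(W^2)}$ a lane system with the following properties, with probability $1-o(1)$.*

1. *If the formula is satisfiable, there are $W$ left and $W$ right labels such that the $W^2$ left-right pairs activate $W^2$ distinct lanes, one each.*
2. *Otherwise, every set of at most $8W$ labels activates fewer than $dW$ lanes.*

*Proof.* Take $W$ left and $W$ right *colors*. For each variable $z$ and color $i$, draw an independent uniform *time* $\tau_{z,i}\in[0,1]$. Let $V_i=\{z\mid\tau_{z,i}\le\alpha\}$. With probability $1-o(1)$, every $V_i$ has size $O(\alpha m)=O(W^2)$. We abort otherwise.

The labels of color $i$ are the assignments to $V_i$ that satisfy all clauses contained in $V_i$. For each left color $i$, right color $i'$ and assignment to $V_i\cap V_{i'}$, create a lane. Its two sets consist of the labels of colors $i$ and $i'$ that extend this assignment. The restrictions of a satisfying assignment give statement 1.

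Suppose that at most $8W$ labels activate $dW$ lanes. For each of these lanes, join a pair of labels that activates it. In the resulting colored graph, adjacent labels agree on their common variables, and the edges between any two colors form a matching.

Define a *pattern* to be a properly colored graph with at most $8W$ nodes and exactly $dW$ edges, in which the neighbors of each node have distinct colors. The graph above is a pattern once we forget its assignments. There are $\exp(O(dW\log W))=\exp(o(m))$ patterns. Fix one, before the times are drawn.

For a variable $z$, a node $v$ and $\theta\in[0,1]$, consider the subgraph induced by the colors $i$, other than the color of $v$, with $\tau_{z,i}<\theta$. Let $K_z(v,\theta)$ be its largest component that contains a neighbor of $v$. Ties are broken by a fixed rule, and the set is empty if there is no such component. Let $b_z(v,\theta)$ count the neighbors of $v$ that lie in this subgraph but outside $K_z(v,\theta)$.

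Insert the color classes in increasing order of their times for $z$. When $v$ is inserted at time $\theta$, the component of each neighbor counted by $b_z(v,\theta)$ at least doubles. A node has at most one neighbor of each color, and its component can double at most $\log_2(8W)$ times. The insertion time of $v$ is uniform and independent of the other colors' times. It follows that

$$\sum_v\int_0^1\mathbb E\,b_z(v,\theta)\,d\theta\le8W\log_2(8W).$$

These expectations do not depend on $z$. We can therefore fix $\theta\in[\alpha/2,\alpha]$, depending only on the pattern, such that

$$\sum_v\mathbb E\,b_z(v,\theta)=O(\alpha^{-1}W\log W).$$

Say that $v$ *decodes* a clause if some neighbor of $v$ lies in $K_z(v,\theta)$ for every variable $z$ of the clause. Fix a clause and a nonisolated node $v$. The number of neighbors whose times are below $\theta$ for all variables of the clause is binomial, with mean at least $\mu_v=\alpha^3\deg(v)/8$. By Chebyshev's inequality, it is less than $\mu_v/2$ with probability at most $4/\mu_v$.

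If it is at least $\mu_v/2$ and $v$ does not decode the clause, then the sum of $b_z(v,\theta)$ over the variables of the clause is at least $\mu_v/2$. By Markov's inequality, this has probability at most $6\,\mathbb E b_z(v,\theta)/\mu_v$. Consequently,

$$\sum_v\deg(v)\,\mathbb P\{v\text{ does not decode the clause}\}=O(\alpha^{-4}W\log W)=o(dW).$$

Let $\Phi$ be the fraction of node-clause pairs that are not decoded, with nodes weighted by degree. Then $\mathbb E\Phi=o(1)$. Changing the times of one variable changes $\Phi$ by at most $\Delta/m$, and there are at most $3m$ variables. The bounded differences inequality gives $\mathbb P\{\Phi\ge\epsilon_0\}\le e^{-\Omega(m)}$. By a union bound, with probability $1-o(1)$ every pattern has a node $v$ that decodes more than a $1-\epsilon_0$ fraction of the clauses.

Now suppose that a pattern arises from labels, and take such a node $v$. All labels in $K_z(v,\theta)$ assign a value to $z$. They assign the same value, because this set is connected. Give $z$ that value, or any value if the set is empty. Each clause decoded by $v$ is satisfied by a neighbor's label, and hence by this assignment. For an unsatisfiable formula, this is a contradiction. $\square$

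**Theorem 4.** *Assume Hypothesis 1. Fix rational $p\in(0,1)$ and $\epsilon,\eta\in(0,1/2)$. Consider two-terminal directed acyclic graphs with $n$ nodes, costs in $\{0,1\}$ and $p_e=p$ for all arcs. Given such a graph and a budget $B$, no randomized polynomial-time algorithm distinguishes the following cases.*

1. *Some binary design of cost at most $B$ has reliability at least $1-\epsilon$.*
2. *Every design with at most $(\log n)^{1/2-\eta}$ copies per arc and cost at most $2^{(\log n)^{\eta/20}}B$ has reliability at most $\epsilon$.*

*Proof.* Apply Lemma 3 with $\kappa=\eta/4$, and assume that $m$ is large. Set

$$u=\lfloor W^{1-6\kappa}\rfloor,\qquad\zeta=\min\{\epsilon,1/(2N+2)\},\qquad h=\lceil4p^{-udW}\ln(1/\zeta)\rceil.$$

Then $\ln h=O(W^{2-\kappa})$.

A *block* has terminals $s,t$, one node for each label, and two nodes $j^-,j^+$ for each lane. Connectors lead from $s$ to the left labels and from the right labels to $t$. Each lane has zero-cost arcs from the labels in $X_j$ to $j^-$, from $j^-$ to $j^+$, and from $j^+$ to the labels in $Y_j$.

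Let $G_0$ consist of $w=O(W)$ parallel paths of two unit-cost arcs, enough to make its failure probability at most $e^{-W}$. Let $G_i$ consist of $h$ blocks in series, with a copy of $G_{i-1}$ as every connector.

First suppose that the formula is satisfiable. We show by induction that $G_i$ has a binary design of cost $2w(2Wh)^i$ and failure probability at most $e^{-W}$. In every block, select all lane arcs and use the previous design in the connectors of the $2W$ chosen labels. The probability that at least half of these connectors fail on one side is at most $2^{W+1}e^{-W^2/2}$. Otherwise at least $W^2/4$ lanes independently complete a path, each with probability at least $(1-p)^3$. The whole series therefore fails with probability at most $he^{-\Omega(W^2)}\le e^{-W}$.

Next suppose that the formula is unsatisfiable. Let $b_i=(4Wh)^i$. We show by induction that every design in $G_i$ with at most $u$ copies per arc and cost less than $b_i$ has reliability at most $\zeta$. This is clear for $i=0$.

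For $i\ge1$, at least $h/2$ blocks cost less than $8Wb_{i-1}$. In such a block, let $S$ be the set of labels whose connectors cost at least $b_{i-1}$. Then $|S|<8W$, so $S$ activates fewer than $dW$ lanes. With probability at least $1-N\zeta\ge1/2$, all other connectors fail. Independently, all copies of the arcs $(j^-,j^+)$ of the activated lanes fail with probability at least $p^{udW}$. These two events together disconnect the block. The blocks are independent, so the reliability is at most

$$\big(1-p^{udW}/2\big)^{h/2}\le\zeta.$$

Output $G_r$, with $r=\lceil W^{\kappa/2}\rceil$ and $B=2w(2Wh)^r$. Each level multiplies the size by $2^{O(W^2)}$, so $\log n=O(W^{2+\kappa/2})$. It follows that

$$(\log n)^{1/2-\eta}\le u\qquad\text{and}\qquad\frac{b_r}B=\frac{2^r}{2w}>2^{(\log n)^{\eta/20}}.$$

Thus the two cases correspond to satisfiable and unsatisfiable formulas. Since $m=\Theta(W^{2+\kappa})$, a polynomial-time algorithm that distinguishes them would contradict Hypothesis 1. $\square$

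The reliability of a returned design can be estimated by sampling. Under Hypothesis 1, Theorem 4 therefore rules out a polylogarithmic ratio for any polynomial-time algorithm that uses at most $(\log n)^{1/2-\eta}$ copies per arc, even when it is compared only with binary designs.

## 6 Conclusion

We showed that the approximability of chance-constrained network design under independent failures depends on whether edges can be duplicated. Without copies, even the unit-cost two-terminal problem has no $2^{(\log n)^{1-\eta}}$-approximation, unless NP has quasi-polynomial algorithms. With copies and a risk tolerance of at most $1/2$, a tree of parallel edges comes within a factor of 10 of the best network and can be found without sampling scenarios.

For directed two-terminal networks with fixed $p$ and $\epsilon<1/2$, Hypothesis 1 places the number of copies needed for a polylogarithmic ratio between $(\log n)^{1/2-o(1)}$ and $O(\log n)$. We do not know the right exponent. The proof of Theorem 4 uses the directions of the arcs, and it remains open whether a constant number of copies suffices in undirected graphs with a fixed failure probability.

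## References

[1] Aaronson, S., Impagliazzo, R., and Moshkovitz, D. (2014). AM with multiple Merlins. In *Proceedings of CCC*.

[2] Agrawal, A., Klein, P., and Ravi, R. (1995). When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM Journal on Computing*, 24(3):440–456.

[3] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555.

[4] Barrera, J., Moreno, E., Muñoz, G., and Romero, P. (2021). Exact reliability optimization for series-parallel graphs using convex envelopes. arXiv:2107.13333.

[5] Bhangale, A., Saptharishi, R., Varma, G., and Venkat, R. (2015). On fortification of projection games. In *Proceedings of APPROX/RANDOM*.

[6] Chakrabarty, D., Krishnaswamy, R., Li, S., and Narayanan, S. (2013). Capacitated network design on undirected graphs. In *Proceedings of APPROX/RANDOM*.

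[7] Colbourn, C. J. (1987). *The Combinatorics of Network Reliability*. Oxford University Press.

[8] Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), Article 12.

[9] Dinur, I. and Manurangsi, P. (2018). ETH-hardness of approximating 2-CSPs and directed Steiner network. In *Proceedings of ITCS*.

[10] Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652.

[11] Feng, W., Fu, Y., and Guo, H. (2026). Approximating two-terminal network reliability. arXiv:2608.02523.

[12] Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4):1893–1901.

[13] Goemans, M. X. and Williamson, D. P. (1995). A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2):296–317.

[14] Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561.

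[15] Jain, K. (2001). A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60.

[16] Karger, D., Motwani, R., and Ramkumar, G. D. S. (1997). On approximating the longest path in a graph. *Algorithmica*, 18(1):82–98.

[17] Ke, X., Khan, A., Al Hasan, M., and Rezvansangsari, R. (2019). Reliability maximization in uncertain graphs. arXiv:1903.08587.

[18] Manurangsi, P. (2026). Almost-polynomial ratio Almost-ETH-hardness of approximating Densest k-Subgraph. arXiv:1611.05991, version of October 2026.

[19] Moore, E. F. and Shannon, C. E. (1956). Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262(3):191–208.

[20] Moshkovitz, D. (2014). Parallel repetition from fortification. In *Proceedings of FOCS*.

[21] Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803.

[22] Song, Y. and Luedtke, J. (2013). Branch-and-cut approaches for chance-constrained formulations of reliable network design problems. *Mathematical Programming Computation*, 5(4):397–432.

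[23] Song, Y. and Zhang, M. (2015). Chance-constrained multi-terminal network design problems. *Naval Research Logistics*, 62(4):321–334.

[24] Valiant, L. G. (1979). The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3):410–421.
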